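\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{bm,amsmath,amssymb,amsthm,mathtools,dsfont,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\title{Minimax-Optimal Robust Reinforcement Learning\\ with Any Number of Agents}
\author{Claude}
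\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Markov games (RMGs) describe agents who compete in a shared environment and guard against errors in its dynamics.
We determine, up to logarithmic factors, how many samples from a generative model are needed to learn an $\eps$-robust coarse correlated equilibrium (CCE) of a finite-horizon RMG with $m$ agents. The answer is
\[
\widetilde\Theta\left(\frac{(1-R)^{\kappa}H^3S\max_{1\le i\le m}A_i}{\eps^2}\min\left\{H,\frac1R\right\}\right),
\]
where $S$ is the number of states, $A_i$ is the number of actions of agent $i$, $H$ is the horizon, $R$ is the uncertainty level, and $\kappa$ equals $2$ for $R$-contamination sets and $1$ for total variation (TV) balls.
For contamination sets, this replaces the factor $\sum_iA_i$ of \citet{jiao2024} by $(1-R)^2\max_iA_i$, which also improves the bound for standard Markov games.
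For TV balls, earlier bounds scaled either with $\prod_iA_i$ or with $\eps^{-4}$.
The upper bound holds for all $\eps\in(0,H]$. The lower bound holds against adaptive sampling for all $\eps\lesssim(1-R)H$, beyond which no samples are needed.
With one more factor of $\max_iA_i$, the algorithm learns an $\eps$-robust correlated equilibrium (CE).
\end{abstract}

\section{Introduction}

Markov games (MGs) are the basic model of multi-agent reinforcement learning \citep{shapley1953,littman1994}. Several agents act on a common state, and each tries to maximize its own cumulative reward.
Policies for such games are often trained in a simulator whose dynamics differ from those met in deployment.
Robust Markov games (RMGs) account for this mismatch by letting each agent evaluate a policy under the worst transition kernel in an uncertainty set around the nominal one \citep{kardes2011,shi2024a}.
Nash equilibria (NE) are hard to compute in general-sum games, so the usual learning targets are the robust coarse correlated equilibrium (CCE) and the robust correlated equilibrium (CE).

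We ask how many simulator samples these targets require. Consider a game with $m$ agents, $S$ states, horizon $H$ and uncertainty level $R$, in which agent $i$ has $A_i$ actions. Throughout, we write
\[
A:=\max_{1\le i\le m}A_i,\qquad D:=\min\left\{H,\frac1R\right\}.
\]
For $R$-contamination sets, \citet{jiao2024} learn an $\eps$-robust CCE from $\widetilde O(H^3SD\sum_iA_i/\eps^2)$ samples. They also give a lower bound of order $H^3SDA/\eps^2$ for $R$ bounded away from $1$.
For total variation (TV) balls, \citet{shi2024a} need $\widetilde O(H^3SD\prod_iA_i/\eps^2)$ samples. Recently, \citet{wang2026} removed the product over agents and obtained $\widetilde O(H^5SD^4A/\eps^4)$.

These results leave three gaps. For contamination sets, the upper and lower bounds differ by a factor as large as $m$, as they do for standard MGs \citep{li2022}. For TV balls, one must accept either an exponential dependence on $m$ or a suboptimal dependence on $H$ and $\eps$. Finally, none of the bounds vanishes as $R\to1$, although the nominal kernel is irrelevant at $R=1$.

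\subsection{Our contributions}

We close all three gaps for the robust CCE. Let $\kappa=2$ for contamination sets and $\kappa=1$ for TV balls. Table~\ref{tab:compare} summarizes the results.

\begin{itemize}
\item We give an algorithm that learns an $\eps$-robust CCE from
\[
\widetilde O\left(\frac{(1-R)^\kappa H^3SDA}{\eps^2}\right)
\]
samples, for every $\eps\in(0,H]$ and $R\in[0,1)$. The number of agents enters only through a logarithm. The agents may have different uncertainty levels, in which case $R$ is the smallest one.
This improves the main theorem of \citet{jiao2024} by the factor $(1-R)^{-2}\sum_iA_i/A$, and that of \citet{wang2026} by the factor $(1-R)^{-1}H^2D^3/\eps^2$.
With $A^2$ in place of $A$, the algorithm learns an $\eps$-robust CE.

\item We prove that $\Omega\big((1-R)^\kappa H^3SDA/\eps^2\big)$ samples are necessary when the agents share any level $R\in[0,1)$ and $\eps\lesssim(1-R)H$. The learner may choose its queries adaptively, whereas the lower bound of \citet{jiao2024} is stated for equally many samples at each state-action pair.
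\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c|c}
\toprule
Reference & Uncertainty set & Equilibrium & Range of $\eps$ & Samples\\
\midrule
\citet{jiao2024} & contamination & CCE & $(0,H]$ & $H^3SD\sum_iA_i/\eps^2$\\
\textbf{Theorem \ref{thm:upper}} & contamination & CCE & $(0,H]$ & $(1-R)^2H^3SDA/\eps^2$\\
\midrule
\citet{shi2024a} & TV & NE, CE, CCE & $(0,\sqrt D]$ & $H^3SD\prod_iA_i/\eps^2$\\
\citet{wang2026} & TV & CCE & $(0,1]$ & $H^5SD^4A/\eps^4$\\
\textbf{Theorem \ref{thm:upper}} & TV & CCE & $(0,H]$ & $(1-R)H^3SDA/\eps^2$\\
\midrule
\textbf{Theorem \ref{thm:upper}} & both & CE & $(0,H]$ & $(1-R)^\kappa H^3SDA^2/\eps^2$\\
\textbf{Theorem \ref{thm:lower}} (lower) & both & CE, CCE & $(0,\frac{(1-R)H}{864}]$ & $(1-R)^\kappa H^3SDA/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Sample complexity of $(s,\ba)$-rectangular RMGs with a generative model, omitting logarithmic factors. Here $A=\max_iA_i$ and $D=\min\{H,1/R\}$.}
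\label{tab:compare}
\end{table}

\subsection{Related works}

\paragraph{Standard Markov games.}
V-learning \citep{jin2021,song2021} runs a bandit algorithm for each agent, so that one sample serves all agents. Its sample complexity scales with $A$ for a CCE and with $A^2$ for a CE, but its dependence on $H$ is not optimal and its output is not Markov. \citet{cui2023} learn a Markov CCE from $\widetilde O(H^6S^2A/\eps^2)$ samples. These works do not assume a generative model.
With a generative model, the Q-FTRL algorithm of \citet{li2022} needs $\widetilde O(H^4S\sum_iA_i/\eps^2)$ samples. It attains the optimal power of $H$ through a variance-dependent regret bound and the total-variance argument of \citet{azar2013}, but it samples every action of every agent separately. We keep its backward pass and its use of a variance bonus.

\paragraph{Robust reinforcement learning.}
Robust dynamic programming is due to \citet{iyengar2005} and \citet{nilim2005}. For a single agent, \citet{shi2023} found the minimax rate under TV balls with radius bounded away from $1$. They use the fact that robust value functions have range $O(1/R)$, and so do we.
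Randomized multilevel Monte Carlo \citep{blanchet2015} was applied to robust Bellman operators by \citet{liu2022}, and truncated versions were studied by \citet{wangzou2024} and \citet{xu2025}. The variance bound in the last work is at least quadratic in the range of the value function. We apply the method only to the nonlinear part of the TV operator, and show that this adds only $\widetilde O(D)$ to the variance.

\paragraph{Robust Markov games.}
The closest works are \citet{jiao2024} and \citet{wang2026}. The former adapts Q-FTRL to contamination sets. The latter feeds one batch of samples per round to the exponential-weights bandit learners of all agents, and bounds the plug-in bias through a tail-integral formula for the TV operator. We also share samples among agents and use that formula.
\citet{ma2023} learn a robust CE online when the uncertainty is very small. \citet{shi2024b} and \citet{gai2026} study uncertainty sets that depend on the policy, a different model that we do not treat.

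\paragraph{Adversarial bandits.}
Our learner is mirror descent with the log-barrier, whose data-dependent regret bounds were developed by \citet{foster2016} and \citet{wei2018}.
The idea of cancelling large importance weights by a negative regret term comes from \citet{agarwal2017}, and \citet{lee2020} used it for high-probability bounds. We create this term with an explicit bonus, in the manner of \citet{foster2020} and \citet{zimmert2022}.
For the CE we use the reduction of \citet{blum2007} with the two-stage sampling of \citet{ito2020}. We prove in full the regret bound that we need.

\paragraph{Notations and organization.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $1/0=\infty$. The simplex over $\cS$ is $\Delta(\cS)$, the point mass at $s$ is $e_s$, and $\clip_{[a,b]}$ is the projection onto $[a,b]$.
For $p\in\Delta(\cS)$ and $V\in\mathbb R^S$, we let $pV=\sum_sp(s)V(s)$ and $\Var_p(V)=pV^2-(pV)^2$. Squares of vectors and inequalities between vectors are entrywise. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $m,S,A,H,1/\eps,1/\delta$, and $\lesssim$ hides a universal constant.

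Section~\ref{sec:background} defines the problem. Section~\ref{sec:results} presents the algorithm and the theorems, Section~\ref{sec:analysis} proves the upper bound, and Section~\ref{sec:discussion} lists open questions. The appendices prove the lemmas and the lower bound.

\section{Background}\label{sec:background}

\subsection{Standard Markov games}

A finite-horizon general-sum MG has a state space $\cS=[S]$, action spaces $\cA_i=[A_i]$ for $i\in[m]$, and a horizon $H$. Let $\cA=\cA_1\times\dots\times\cA_m$. When the joint action $\ba=(a_i,\ba_{-i})\in\cA$ is taken in state $s$ at step $h$, agent $i$ receives a deterministic reward $r_{i,h}(s,\ba)\in[0,1]$, and the next state is drawn from $P_{h,s,\ba}\in\Delta(\cS)$.

\paragraph{Markov policies and value functions.}
A joint Markov policy $\pi$ specifies a possibly correlated distribution $\pi_h(\cdot|s)\in\Delta(\cA)$ for each $(h,s)$. Its marginal on agent $i$ is $\pi_i$, and its marginal on the other agents is $\pi_{-i}$. Its value for agent $i$ under the kernel $P$ is
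\[
V_{i,h}^{\pi,P}(s):=\E_{\pi,P}\left[\sum_{t=h}^Hr_{i,t}(s_t,\ba_t)\,\Big|\,s_h=s\right].
\]

\subsection{Robust Markov games}

\paragraph{Uncertainty sets.}
An RMG has a nominal kernel $P^0$ and a known level $R_i\in[0,1]$ for each agent. We set $R:=\min_iR_i$. For $p\in\Delta(\cS)$, we consider the two models
\begin{align*}
\text{contamination }(\kappa=2):\qquad &\cU_i(p)=\{(1-R_i)p+R_ip':p'\in\Delta(\cS)\},\\
\text{total variation }(\kappa=1):\qquad &\cU_i(p)=\{q\in\Delta(\cS):\tfrac12\|q-p\|_1\le R_i\}.
\end{align*}
The uncertainty set of agent $i$ is the $(s,\ba)$-rectangular set $\cU_i(P^0)=\bigotimes_{h,s,\ba}\cU_i(P^0_{h,s,\ba})$.
The first model with equal levels is that of \citet{jiao2024}. The second is that of \citet{shi2024a} and \citet{wang2026}.

\paragraph{Robust value functions and robust Bellman equations.}
The robust value is $V^\pi_{i,h}(s):=\inf_{P\in\cU_i(P^0)}V_{i,h}^{\pi,P}(s)$. Define
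\[
\sigma_i(p,V):=\min_{q\in\cU_i(p)}qV,\qquad
(\cT^\pi_{i,h}V)(s):=\E_{\ba\sim\pi_h(\cdot|s)}\left[r_{i,h}(s,\ba)+\sigma_i(P^0_{h,s,\ba},V)\right].
\]
By rectangularity \citep{iyengar2005,nilim2005}, every Markov policy satisfies
\begin{equation}\label{eq:bellman}
V^\pi_{i,h}=\cT^\pi_{i,h}V^\pi_{i,h+1},\qquad V^\pi_{i,H+1}=0.
\end{equation}
Both $\sigma_i(p,\cdot)$ and $\cT^\pi_{i,h}$ are monotone and commute with the addition of a constant.

\paragraph{Equilibria.}
A strategy modification of agent $i$ is a family $\phi$ of maps $\phi_{h,s}:\cA_i\to\cA_i$. At $(h,s)$, the policy $\phi\diamond\pi$ draws $\ba\sim\pi_h(\cdot|s)$ and plays $(\phi_{h,s}(a_i),\ba_{-i})$. Let
\[
\gap_{\mathsf{CCE}}(\pi):=\max_{i,s,\pi_i'}\left\{V_{i,1}^{\pi'_i\times\pi_{-i}}(s)-V^\pi_{i,1}(s)\right\},\qquad
\gap_{\mathsf{CE}}(\pi):=\max_{i,s,\phi}\left\{V_{i,1}^{\phi\diamond\pi}(s)-V^\pi_{i,1}(s)\right\},
\]
where $\pi_i'$ ranges over the Markov policies of agent $i$. A policy is an $\eps$-robust CCE (resp.\ CE) if the corresponding gap is at most $\eps$. By \eqref{eq:bellman}, the maximum over $\pi'_i$ is attained by a deterministic policy, so $\gap_{\mathsf{CCE}}\le\gap_{\mathsf{CE}}$.

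\paragraph{Sampling mechanism: a generative model.}
The learner can evaluate the rewards but does not know $P^0$. It may query any $(h,s,\ba)$, chosen in view of earlier answers, and it receives a fresh sample $s'\sim P^0_{h,s,\ba}$. The sample complexity is the total number of queries.

\section{Sample-optimal learning of robust Markov games}\label{sec:results}

\subsection{Algorithm description}

The algorithm runs backwards over $h$. On reaching step $h$, it holds for each agent a vector $W_{i,h+1}$, which is its estimate of the next value function, shifted to have minimum $0$. The entries of $W_{i,h+1}$ are at most $d_{i,h+1}$, where
\begin{equation}\label{eq:d}
d_{i,H+1}:=0,\qquad d_{i,h}:=1+(1-R_i)d_{i,h+1};\qquad\text{hence}\quad d_{i,h}\le D,\quad R_id_{i,h}\le1.
\end{equation}
At each state, the agents play $K$ rounds of the one-shot game with payoffs $r_{i,h}(s,\ba)+\sigma_i(P^0_{h,s,\ba},W_{i,h+1})$. They then estimate the value of their average play.

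Let $\nu=1$ if the target is a CCE, and $\nu=2$ if it is a CE. Put $\eps_0:=10^{-4}\eps/H$. For contamination sets, let $J=0$. For TV balls, let $J$ be the least nonnegative integer with $2^J\ge(1-R)D/\eps_0^2$. The other parameters are
\begin{equation}\label{eq:params}
L=\left\lceil6\log\frac{mSAH}{\eps_0\delta}\right\rceil,\quad
\Gamma=(J+1)D,\quad \eta=\frac{\eps_0}{\Gamma},\quad
K=\left\lceil\frac{A^\nu L^2}{\eta\eps_0}\right\rceil,\quad
n=\left\lceil\frac1{\eta\eps_0}\right\rceil.
\end{equation}

\paragraph{Payoff estimation.}
For $p\in\Delta(\cS)$, let
\[
g_i(p):=(1-R_i)\,pW_{i,h+1}-\sigma_i(p,W_{i,h+1}).
\]
This is the nonlinear part of the robust operator, and it vanishes for contamination sets.
A \emph{call} at $(h,s,\ba)$ uses two independent random variables $B\in\{0,1\}$ and $\ell\in\{0,\dots,J\}$, with
\[
\PP(B=1)=(1-R)^2,\qquad \PP(\ell=j)=(1-R)2^{-j}\quad(1\le j\le J).
\]
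If $B=1$, the call draws a sample $s'_0\sim P^0_{h,s,\ba}$. If $\ell\ge1$, it draws $2^\ell$ further samples, and $\widehat p_t$ denotes the empirical distribution of the first $t$ of these. For every agent $i$, it returns
\begin{equation}\label{eq:call}
U_i=B\,W_{i,h+1}(s'_0),\qquad
Y_i=r_{i,h}(s,\ba)+\frac{1-R_i}{(1-R)^2}U_i-G_i,
\end{equation}
where
\[
G_i=\frac{2^\ell}{1-R}\big(g_i(\widehat p_{2^\ell})-g_i(\widehat p_{2^{\ell-1}})\big)\ \text{ if }\ell\ge1,\qquad G_i=0\ \text{ if }\ell=0.
\]
All agents use the same samples. The expected number of samples in a call is $(1-R)^2+(1-R)J$, which is at most $(1-R)^\kappa(J+1)$.

\paragraph{Sampling and policy updates.}
Fix $(h,s)$. Let $\cC_i$ be a singleton if $\nu=1$, and let $\cC_i=\cA_i$ if $\nu=2$. For each $c\in\cC_i$, agent $i$ keeps a distribution $q_i^k(\cdot|c)\in\Delta(\cA_i)$, stored through its reciprocals $y_i^k(c,a)=1/q_i^k(a|c)$. It also keeps thresholds $\rho_i^k(c,a)$. Initially $y_i^1\equiv A_i$ and $\rho_i^1\equiv2A_i$.

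Let $\omega_i^k\in\Delta(\cC_i)$ be the point mass if $\nu=1$, and the stationary distribution of the stochastic matrix $q_i^k$ if $\nu=2$. The strategy of agent $i$ in round $k$ is
\[
\pi_i^k:=\sum_{c\in\cC_i}\omega_i^k(c)\,q_i^k(\cdot|c),
\]
which equals $\omega_i^k$ when $\nu=2$.
Independently of the others, each agent draws $c_i^k\sim\omega_i^k$, then $a_i^k\sim q_i^k(\cdot|c_i^k)$, and also an independent action $b_i^k\sim\pi_i^k$.
We make one call at $\ba^k$ and one at $\bb^k$, with payoff estimates $Y_i^k$ and $\widetilde Y_i^k$. The feedback of agent $i$ is
\begin{equation}\label{eq:z}
z_i^k=\clip_{[-1/4,1/4]}\big(\eta(Y_i^k-\widetilde Y_i^k)\big).
\end{equation}
The second call centers the feedback, so that the regret depends on the variance of the payoffs instead of their size. Omitting the index $i$, we update every pair $(c,a)$ by
\begin{equation}\label{eq:update}
\begin{aligned}
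I^k(c,a)&=\ind\{y^k(c,a)>\rho^k(c,a)\},\\
\gamma^k(c,a)&=z^k\,\ind\{(c^k,a^k)=(c,a)\}+\tfrac12I^k(c,a),\\
y^{k+1}(c,a)&=\big(1-\gamma^k(c,a)\big)\,y^k(c,a)+\lambda^k(c),\\
\rho^{k+1}(c,a)&=\Big(1+\tfrac{1}{4L}I^k(c,a)\Big)\rho^k(c,a).
\end{aligned}
\end{equation}
Here $\lambda^k(c)$ is the unique real number for which all $y^{k+1}(c,a)$ are positive and $\sum_a1/y^{k+1}(c,a)=1$.
This is a log-barrier mirror step. It gives a bonus to any action whose importance weight has passed its threshold. After $K$ rounds, we set
\begin{equation}\label{eq:pihat}
\widehat\pi_h(\cdot|s)=\frac1K\sum_{k=1}^K\pi_1^k\times\dots\times\pi_m^k.
\end{equation}

\paragraph{Value function estimation.}
Draw two independent joint actions from $\widehat\pi_h(\cdot|s)$ and make a call at each. From the outputs $(U_i,Y_i)$ and $(\widetilde U_i,\widetilde Y_i)$, form
\[
Z_i=Y_i+17\eta\,(U_i-\widetilde U_i)^2.
\]
The second term is a variance bonus. Repeat this $(8L+1)n$ times, split the results into $8L+1$ groups of size $n$, and let $\widetilde v_{i,h}(s)$ be the median of the group means. Finally, set
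\begin{equation}\label{eq:v}
v_{i,h}(s)=\clip_{[0,d_{i,h}]}\big(\widetilde v_{i,h}(s)\big),\qquad W_{i,h}=v_{i,h}-\min_sv_{i,h}(s).
\end{equation}

The total number of calls is fixed, and the pair $(B,\ell)$ determines the cost of a call. We can therefore enforce a deterministic budget before taking any sample, as in the first line of Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Robust log-barrier learning with shared samples}\label{alg}
\begin{algorithmic}[1]
\STATE Draw the pairs $(B,\ell)$ of all calls independently. Redraw the whole list until its total cost is at most twice the expected total cost.
\STATE Set $W_{i,H+1}=0$ for all $i\in[m]$.
\FOR{$h=H,\dots,1$}
\FOR{$s\in\cS$}
\STATE Initialize $y_i^1\equiv A_i$ and $\rho_i^1\equiv2A_i$ for all $i$.
\FOR{$k=1,\dots,K$}
\STATE Draw $\ba^k$ and $\bb^k$, make a call at each, and update all agents by \eqref{eq:z} and \eqref{eq:update}.
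\ENDFOR
\STATE Form $\widehat\pi_h(\cdot|s)$ by \eqref{eq:pihat}, and compute $\widetilde v_{i,h}(s)$ for all $i$.
\ENDFOR
\STATE Compute $v_{i,h}$ and $W_{i,h}$ for all $i$ by \eqref{eq:v}.
\ENDFOR
\STATE \textbf{Output:} $\widehat\pi=\{\widehat\pi_h\}_{1\le h\le H}$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

Our upper bound is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:upper}
Consider an $m$-agent general-sum RMG with contamination sets ($\kappa=2$) or TV balls ($\kappa=1$), and with $R=\min_iR_i\in[0,1)$. Let $\eps\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the Markov policy returned by Algorithm~\ref{alg} satisfies
\[
\gap_{\mathsf{CCE}}(\widehat\pi)\le\eps\ \text{ if }\nu=1,\qquad\quad \gap_{\mathsf{CE}}(\widehat\pi)\le\eps\ \text{ if }\nu=2.
\]
The number of samples is always at most
\begin{equation}\label{eq:main}
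\frac{C(1-R)^\kappa H^3S\max_{1\le i\le m}A_i^\nu}{\eps^2}\min\left\{H,\frac1R\right\}\log^4\left(\frac{2mSAH^2}{\eps\delta}\right),
\end{equation}
where $C$ is a universal constant. For contamination sets, $\log^4$ can be replaced by $\log^2$.
\end{theorem}

Each call reads the rewards at a single joint action. If these readings are also counted as samples, then \eqref{eq:main} holds without the factor $(1-R)^\kappa$.

Taking all levels equal to $0$ gives the following statement. Its first part replaces $\sum_iA_i$ by $\max_iA_i$ in the bound of \citet{li2022}.

\begin{corollary}
In a standard $m$-agent general-sum MG, for every $\eps\in(0,H]$ and with probability at least $1-\delta$, a Markov $\eps$-CCE can be learned from $\widetilde O(H^4S\max_iA_i/\eps^2)$ samples, and a Markov $\eps$-CE from $\widetilde O(H^4S\max_iA_i^2/\eps^2)$ samples.
\end{corollary}

Our lower bound is proved in Appendix~\ref{app:lower}.

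\begin{theorem}\label{thm:lower}
Fix either uncertainty model. Let $m\ge1$, let $S,H,A\ge2$, let $R_1=\dots=R_m=R\in[0,1)$, and let $0<\eps\le(1-R)H/864$. There is a finite family of RMGs $\{\mathcal{MG}_\theta\}_{\theta\in\Theta}$ with common rewards that has the following property. If a learner, possibly adaptive and randomized, always makes at most
\[
\frac{c(1-R)^\kappa H^3S\max_{1\le i\le m}A_i}{\eps^2}\min\left\{H,\frac1R\right\}
\]
queries and returns a Markov policy $\widehat\pi$, then
\[
\max_{\theta\in\Theta}\PP_\theta\big(\gap_{\mathsf{CCE}}(\widehat\pi)>\eps\big)\ge\frac14.
\]
Here $c>0$ is a universal constant.
\end{theorem}

For the CCE, the two theorems match up to logarithmic factors in all of $m$, $S$, $A_1,\dots,A_m$, $H$, $R$ and $\eps$. For the CE, they match up to one further factor of $A$.
The range of $\eps$ in Theorem~\ref{thm:lower} is best possible up to a constant, because no samples are needed once $\eps\ge2(1-R)H$ (Appendix~\ref{app:range}).

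\section{Analysis}\label{sec:analysis}

\subsection{Notations and technical lemmas}\label{sec:notation}

Until the last step of the proof, we analyze the algorithm without the redrawing in line~1. Each call then uses fresh independent randomness.

Fix $(i,h,s)$ and condition on everything that the algorithm did before reaching $(h,s)$. We abbreviate
\[
W=W_{i,h+1},\qquad \pi=\widehat\pi_h(\cdot|s),\qquad \widetilde v=\widetilde v_{i,h}(s),\qquad v=v_{i,h}(s),
\]
and we drop the index $i$ from $\sigma,g,U,Y,G,Z$. By \eqref{eq:v}, we have $\min W=0$ and $\max W\le d_{i,h+1}$. Define
\[
u(\ba):=r_{i,h}(s,\ba)+\sigma(P^0_{h,s,\ba},W),\qquad \overline u(\ba):=\E[Y\mid\text{the call is made at }\ba].
\]
For $\mu\in\Delta(\cA)$, let $u(\mu)$, $\overline u(\mu)$ and $P_\mu$ be the averages of $u(\ba)$, $\overline u(\ba)$ and $P^0_{h,s,\ba}$ over $\ba\sim\mu$. Let
\[
\Sigma(\mu):=\Var_{P_\mu}(W).
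\]
We write $\Var_\mu(Y)$ and $\Var_\mu(U)$ for the variances of the outputs of a fresh call at a random joint action $\ba\sim\mu$. We repeatedly use the relations $\eta D\le\eta\Gamma=\eps_0\le10^{-4}$, and the inequality
\begin{equation}\label{eq:square}
x^2\le y^2+2D\qquad\text{whenever }x,y\in[0,D]\text{ and }x\le y+1.
\end{equation}

The first lemma collects properties of the robust operator. It is proved in Appendix~\ref{app:sigma}.

\begin{lemma}\label{lem:sigma}
Let $p\in\Delta(\cS)$, and let $W$ be any vector with $\min W=0$ and $\max W\le d_{i,h+1}$.
\begin{itemize}
\item[(a)] For all $V,f\in\mathbb R^S$, we have $|\sigma(p,V+f)-\sigma(p,V)-pf|\le R_i(\max f-\min f)$.
\item[(b)] We have $(pW-1)_+\le\sigma(p,W)\le(1-R_i)pW$.
\item[(c)] For contamination sets, $g\equiv0$. For TV balls, $g$ vanishes at point masses, and the empirical distribution $\widehat p_t$ of $t$ independent samples from $p$ satisfies
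\[
\E\big(g(\widehat p_t)-g(p)\big)^2\le\frac{(1-R)D}{t}.
\]
\end{itemize}
\end{lemma}

The bound in (c) is linear in $D$, although $W$ has range up to $D$. For this reason, a call is hardly noisier than a single nominal transition. The next lemma, proved in Appendix~\ref{app:call}, makes this precise.

\begin{lemma}\label{lem:call}
For every $\mu\in\Delta(\cA)$, both $u(\mu)$ and $\overline u(\mu)$ lie in $[0,d_{i,h}]$, and
\[
|\overline u(\mu)-u(\mu)|\le\eps_0,\qquad \Var_\mu(Y)\le\Sigma(\mu)+6\Gamma,\qquad |\Var_\mu(U)-\Sigma(\mu)|\le4D.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper}}

The proof has four steps. The first two bound the errors at $(h,s)$ in terms of variances. The third cancels these variances across steps, and the fourth concludes.

\paragraph{Step 1. bounding the gain from a one-step deviation.}
For a map $\varphi:\cC_i\to\cA_i$, define
\[
\mu^\varphi:=\frac1K\sum_{k=1}^K\sum_{c\in\cC_i}\omega_i^k(c)\,\big(e_{\varphi(c)}\times\pi^k_{-i}\big)\in\Delta(\cA),\qquad\text{where }\pi^k_{-i}=\prod_{j\ne i}\pi_j^k.
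\]
If $\nu=1$, these are the distributions $e_a\times\pi_{-i}$ with $a\in\cA_i$. If $\nu=2$, then $\omega_i^k=\pi_i^k$, so $\mu^\varphi$ is the law of $(\varphi(a_i),\ba_{-i})$ for $\ba\sim\pi$. The following regret bound is proved in Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:regret}
With probability at least $1-4A^2Ke^{-L}$, every $\varphi:\cC_i\to\cA_i$ satisfies
\[
\overline u(\mu^\varphi)-\overline u(\pi)\le8\eta\Sigma(\mu^\varphi)+32\eta\Sigma(\pi)+302\eps_0.
\]
\end{lemma}

\paragraph{Step 2. bounding the value estimate.}
The bonus in $Z$ pays for the term $32\eta\Sigma(\pi)$ above. This follows from the next lemma, proved in Appendix~\ref{app:value}.

\begin{lemma}\label{lem:value}
With probability at least $1-e^{-L}$,
\[
\big|\widetilde v-\overline u(\pi)-34\eta\Sigma(\pi)\big|\le\eta\Sigma(\pi)+144\eps_0.
\]
\end{lemma}

From now on, assume that the conclusions of Lemmas~\ref{lem:regret} and~\ref{lem:value} hold for all $(i,h,s)$. Combined with $|\overline u-u|\le\eps_0$, they give
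\begin{align}
u(\mu^\varphi)&\le v+8\eta\Sigma(\mu^\varphi)+447\eps_0\qquad\text{for all }\varphi,\label{eq:opt}\\
v&\le u(\pi)+35\eta\Sigma(\pi)+145\eps_0,\label{eq:acc}
\end{align}
at first with $\widetilde v$ in place of $v$. Clipping preserves both inequalities, because $u$ takes values in $[0,d_{i,h}]$.

\paragraph{Step 3. cancelling the variances.}
Let $\tau:=70\eta$ and $f_\pm(x):=x\pm\tau x^2$. Since $2\tau D\le1$, we have $0\le f_-'\le1$ and $0\le f_+'\le2$ on $[0,D]$. For $\mu\in\Delta(\cA)$, define
\[
u_\pm(\mu):=\E_{\ba\sim\mu}\left[r_{i,h}(s,\ba)+\sigma\big(P^0_{h,s,\ba},W\pm\tau W^2\big)\right].
\]
Lemma~\ref{lem:sigma}(a) and the bound $R_id_{i,h+1}^2\le D$ show that $u_\pm(\mu)$ is within $\tau D$ of $u(\mu)\pm\tau P_\mu W^2$.
Lemma~\ref{lem:sigma}(b) gives $u(\mu)\le1+P_\mu W$, so \eqref{eq:square} yields
\[
P_\mu W^2=\Sigma(\mu)+(P_\mu W)^2\ge\Sigma(\mu)+u(\mu)^2-2D.
\]
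As $3\tau D\le210\eps_0$, we obtain
\begin{equation}\label{eq:upm}
u_-(\mu)\le f_-(u(\mu))-\tau\Sigma(\mu)+210\eps_0,\qquad
u_+(\mu)\ge f_+(u(\mu))+\tau\Sigma(\mu)-210\eps_0.
\end{equation}
On the other hand, \eqref{eq:opt}, \eqref{eq:acc} and the bounds on $f'_\pm$ imply
\[
f_-(u(\mu^\varphi))\le f_-(v)+8\eta\Sigma(\mu^\varphi)+447\eps_0,\qquad
f_+(u(\pi))\ge f_+(v)-70\eta\Sigma(\pi)-290\eps_0.
\]
When we insert these into \eqref{eq:upm}, the variance terms can be dropped. Since $0\le W_{i,h}(s)\le v$, we conclude that
\begin{equation}\label{eq:onestep}
u_-(\mu^\varphi)\le v-\tau W_{i,h}(s)^2+700\eps_0,\qquad
u_+(\pi)\ge v+\tau W_{i,h}(s)^2-700\eps_0.
\end{equation}
The map $u_-$ is linear in $\mu$, so the first inequality also holds for every mixture of the distributions $\mu^\varphi$.

\paragraph{Step 4. combining the above results.}
Define
\[
\widehat V^\pm_{i,h}:=W_{i,h}\pm\tau W_{i,h}^2+\sum_{t=h}^H\min_sv_{i,t}(s),\qquad \widehat V^\pm_{i,H+1}=0.
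\]
Let $\pi'$ be a deviation of agent $i$. That is, $\pi'=\pi_i'\times\widehat\pi_{-i}$ if $\nu=1$, and $\pi'=\phi\diamond\widehat\pi$ if $\nu=2$. In both cases, $\pi'_h(\cdot|s)$ is a mixture of the $\mu^\varphi$. Adding $\sum_{t>h}\min_sv_{i,t}(s)$ to both sides of \eqref{eq:onestep} gives
\[
\cT^{\pi'}_{i,h}\widehat V^-_{i,h+1}\le\widehat V^-_{i,h}+700\eps_0,\qquad
\cT^{\widehat\pi}_{i,h}\widehat V^+_{i,h+1}\ge\widehat V^+_{i,h}-700\eps_0.
\]
Backward induction with \eqref{eq:bellman} now shows that
\[
V^{\pi'}_{i,1}\le\widehat V^-_{i,1}+700H\eps_0\le\widehat V^+_{i,1}+700H\eps_0\le V^{\widehat\pi}_{i,1}+1400H\eps_0\le V^{\widehat\pi}_{i,1}+\eps.
\]

By a union bound over $(i,h,s)$, the assumption made in Step~2 fails with probability at most $5mSHA^2Ke^{-L}$. This is at most $\delta/2$ by Lemma~\ref{lem:params} in the appendix.
The redrawing in line~1 conditions the whole run on an event that has probability at least $1/2$, by Markov's inequality. Algorithm~\ref{alg} therefore fails with probability at most $\delta$.

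It remains to count samples. By Lemma~\ref{lem:params}, each $(h,s)$ uses $2K+2(8L+1)n\le3K$ calls. Line~1 then limits the number of samples to
\[
6KHS(1-R)^\kappa(J+1)\lesssim\frac{(1-R)^\kappa H^3SA^\nu D}{\eps^2}\,L^2(J+1)^2.
\]
We have $J+1\le L$ in general, and $J=0$ for contamination sets. This gives \eqref{eq:main}. \qed

\section{Discussion}\label{sec:discussion}

We have determined, up to logarithmic factors, the sample complexity of learning a robust CCE with a generative model, for any number of agents and any common uncertainty level. Under both contamination sets and TV balls, a game is no harder to learn than a single-agent problem with $\max_iA_i$ actions. The two uncertainty models differ by exactly one factor of $1-R$.

Some questions remain open. For the CE, we do not know whether the factor $A^2$ is necessary. Our analysis uses the fact that the adversary moves at most $R_i$ probability mass while the values have range at most $1/R_i$, so Kullback--Leibler and $\chi^2$ balls need other arguments. We also make no claim about robust NE in two-player zero-sum games. When $R>0$, the two players face different worst-case kernels, so their robust values need not sum to zero and the usual passage from a CCE to an NE does not apply.

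\appendix

\section{Proof of technical lemmas}

\subsection{Preliminary lemmas}

We first record a standard martingale inequality.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_K$ be an adapted sequence with $|X_k|\le1$, and let $\E_k$ denote expectation given the past before time $k$. With probability at least $1-e^{-L}$,
\[
\sum_{k=1}^KX_k\le\sum_{k=1}^K\E_k[X_k+X_k^2]+L.
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_ke^{X_k}\le\exp(\E_k[X_k+X_k^2])$. Hence $\exp\big(\sum_k(X_k-\E_k[X_k+X_k^2])\big)$ has mean at most $1$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:params}
The parameters in \eqref{eq:params} satisfy
\[
J+1\le L,\qquad 2(8L+1)n\le K,\qquad 3K\le e^L,\qquad 5mSHA^2Ke^{-L}\le\delta/2.
\]
\end{lemma}
\begin{proof}
Let $\Xi=mSAH/(\eps_0\delta)\ge10^4$, so that $L=\lceil6\log\Xi\rceil\ge55$.
The first claim follows from $2^J\le2H/\eps_0^2\le2\Xi^2$.
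The second follows from $2(8L+1)n\le36L/(\eta\eps_0)$.
Next, $\Gamma\le LH$ gives $K\le2A^2L^3H/\eps_0^2\le2L^3\Xi^2\le\Xi^4$.
Thus $Ke^{-L}\le\Xi^{-2}$, which implies the last two claims.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sigma}}\label{app:sigma}

In both models, every $q\in\cU_i(p)$ is within TV distance $R_i$ of $p$. Hence $|qf-pf|\le R_i(\max f-\min f)$, which gives (a).

Taking $V=0$ and $f=W$ in (a) shows that $\sigma(p,W)\ge pW-R_id_{i,h+1}\ge pW-1$. Clearly $\sigma(p,W)\ge0$ as well. Let $s_0$ be a state with $W(s_0)=0$. The distribution $(1-R_i)p+R_ie_{s_0}$ belongs to $\cU_i(p)$ in both models, which gives the upper bound in (b). For contamination sets it is the minimizer, so $g\equiv0$.

Now consider TV balls. Every $q\in\cU_i(p)$ satisfies $q(W>w)\ge(p(W>w)-R_i)_+$ for all $w\ge0$. Equality holds for all $w\ge0$ at once if $q$ is obtained by removing mass $R_i$ from the states with the largest values of $W$ and placing it on $s_0$. Therefore
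\[
\sigma(p,W)=\int_0^{\max W}\big(p(W>w)-R_i\big)_+\,dw,
\]
which is the tail-integral formula also used by \citet{wang2026}. It follows that
\begin{equation}\label{eq:g}
g(p)=\int_0^{\max W}\psi\big(p(W>w)\big)\,dw,\qquad \psi(x):=\min\{(1-R_i)x,\ R_i(1-x)\}.
\end{equation}
The function $\psi$ is concave, and $\psi(0)=\psi(1)=0$. In particular, $g$ vanishes at point masses.

Let $x\in(0,1)$, and let $\widehat x$ be the mean of $t$ independent Bernoulli$(x)$ variables. By concavity, every chord of $\psi$ with an endpoint at $x$ has slope between $-\psi(x)/(1-x)$ and $\psi(x)/x$. Moreover, $\psi(x)^2\le R_i(1-R_i)x(1-x)$. Hence
\[
\E\big(\psi(\widehat x)-\psi(x)\big)^2\le\frac{\psi(x)^2}{\min\{x,1-x\}^2}\cdot\frac{x(1-x)}t\le\frac{R_i(1-R_i)}t.
\]
For $x\in\{0,1\}$, the left side is $0$. Applying Minkowski's inequality to \eqref{eq:g} and using \eqref{eq:d}, we get
\[
\E\big(g(\widehat p_t)-g(p)\big)^2\le\frac{d_{i,h+1}^2R_i(1-R_i)}t\le\frac{(1-R)D}t.
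\]
This proves (c). \qed

\subsection{Proof of Lemma \ref{lem:call}}\label{app:call}

First consider a call at a fixed $\ba$. Write $p=P^0_{h,s,\ba}$, $r=r_{i,h}(s,\ba)$ and $X=(1-R_i)U/(1-R)^2$. Then $Y=r+X-G$, the variables $X$ and $G$ are independent, and
\[
\E X=(1-R_i)pW,\qquad \E X^2=\frac{(1-R_i)^2}{(1-R)^2}\,pW^2\le pW^2.
\]

\paragraph{Mean of $Y$.}
The levels telescope and $g(\widehat p_1)=0$, so $\E G=\E g(\widehat p_{2^J})$. Therefore
\[
\overline u(\ba)=r+(1-R_i)pW-\E g(\widehat p_{2^J})=r+\E\sigma(\widehat p_{2^J},W).
\]
By Lemma~\ref{lem:sigma}(b), both $u(\ba)$ and $\overline u(\ba)$ lie in $[0,d_{i,h}]$, and
\begin{equation}\label{eq:ubar}
pW-1\le\overline u(\ba)\le1+\E X.
\end{equation}
The bias is $\overline u(\ba)-u(\ba)=g(p)-\E g(\widehat p_{2^J})$. It is zero for contamination sets. For TV balls, Lemma~\ref{lem:sigma}(c) and the choice of $J$ bound its absolute value by $\sqrt{(1-R)D2^{-J}}\le\eps_0$.

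\paragraph{Variance of $Y$.}
Lemma~\ref{lem:sigma}(c) and the triangle inequality in $L^2$ give
\[
\E G^2=\sum_{j=1}^J\frac{2^j}{1-R}\,\E\big(g(\widehat p_{2^j})-g(\widehat p_{2^{j-1}})\big)^2\le(1+\sqrt2)^2DJ\le6DJ.
\]
By \eqref{eq:square} and \eqref{eq:ubar}, we have $\overline u(\ba)^2\le(\E X)^2+2D$. Consequently,
\[
\E Y^2=\overline u(\ba)^2+\Var(X)+\Var(G)\le pW^2+2D+6DJ.
\]
Now average over $\ba\sim\mu$. The same two inequalities give $(P_\mu W)^2\le\overline u(\mu)^2+2D$. Hence
\[
\Var_\mu(Y)\le P_\mu W^2-(P_\mu W)^2+4D+6DJ\le\Sigma(\mu)+6\Gamma.
\]

\paragraph{Variance of $U$.}
We have
\[
\Var_\mu(U)-\Sigma(\mu)=\big(1-(1-R)^4\big)(P_\mu W)^2-\big(1-(1-R)^2\big)P_\mu W^2.
\]
Both terms on the right lie in $[0,4RD^2]$, and $RD\le1$. \qed

\subsection{Proof of Lemma \ref{lem:regret}}\label{app:regret}

We omit the index $i$ from the variables of the learner. Let $\E_k$ denote expectation given the past before round $k$. Sums over $k$ run from $1$ to $K$.

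\paragraph{Step 1: controlling the importance weights.}
We have $1-\gamma^k\in[1/4,5/4]$, so $y^{k+1}(c,a)\ge\lambda^k(c)$ for every $a$. Some action has $y^{k+1}(c,a)\le A_i$, and hence $\lambda^k(c)\le A_i$. We claim that
\begin{equation}\label{eq:invariant}
y^k(c,a)\le2\rho^k(c,a)\qquad\text{for all }k,c,a.
\end{equation}
This holds for $k=1$. The thresholds never decrease, so $\lambda^k\le A_i\le\rho^k/2$. If $I^k=0$, then $y^{k+1}\le\frac54\rho^k+\frac12\rho^k$. If $I^k=1$, then $1-\gamma^k\le\frac34$, and the induction hypothesis gives $y^{k+1}\le\frac32\rho^k+\frac12\rho^k$. This proves \eqref{eq:invariant}.

Next, the increments satisfy
\[
y^{k+1}(c,a)-y^k(c,a)\le A_i+\tfrac14y^k(c,a)\,\ind\{(c^k,a^k)=(c,a)\}.
\]
The right side is nonnegative, and its conditional mean is $A_i+\omega^k(c)/4$. Thus $\E\max_{k\le K+1}y^k(c,a)\le3KA_i\le A_ie^L$. By Markov's inequality, outside an event of probability $A^2e^{-L}$,
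\begin{equation}\label{eq:ymax}
y^k(c,a)\le A_ie^{2L}\qquad\text{for all }k\le K+1\text{ and all }c,a.
\end{equation}
Assume \eqref{eq:ymax}, and let $N=\sum_kI^k(c,a)$. If $N\ge1$, the last round with $I^k(c,a)=1$ shows that $2A_i(1+\frac1{4L})^{N-1}\le A_ie^{2L}$. Since $\log(1+\frac1{4L})\ge\frac1{5L}$, we obtain
\begin{equation}\label{eq:count}
\sum_kI^k(c,a)\le11L^2.
\end{equation}

\paragraph{Step 2: a pathwise regret bound.}
Fix $c$. Divide the update of $y$ in \eqref{eq:update} by $y^{k+1}(c,a)$ and sum over $a$. Using $1-x\le-\log x$, we find
\[
\lambda^k(c)=\sum_a\left(1-\frac{(1-\gamma^k(c,a))\,y^k(c,a)}{y^{k+1}(c,a)}\right)
\le\sum_a\left(\log\frac{y^{k+1}(c,a)}{y^k(c,a)}-\log\big(1-\gamma^k(c,a)\big)\right).
\]
For $|x|\le1/4$, we have $-\log(1-x)\le x+x^2$ and $\frac12-x\ge\frac{1-x}3$. Therefore
\[
-\log\big(1-\gamma^k(c,a)\big)\le\big(z^k+(z^k)^2\big)\,\ind\{(c^k,a^k)=(c,a)\}+2I^k(c,a).
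\]
Let $F(c):=\sum_k\big(z^k+(z^k)^2\big)\ind\{c^k=c\}$. Summing over $k$ and using \eqref{eq:ymax} and \eqref{eq:count} gives
\begin{equation}\label{eq:lambda}
\sum_k\lambda^k(c)\le F(c)+2A_iL+22A_iL^2.
\end{equation}

Now fix $a$ as well, and omit the argument $(c,a)$. Let $\xi^k:=z^ky^k\,\ind\{(c^k,a^k)=(c,a)\}$. Telescoping the update of $y$ gives
\[
\sum_k\xi^k+\frac12\sum_kI^ky^k=y^1-y^{K+1}+\sum_k\lambda^k(c)\le A_i+\sum_k\lambda^k(c).
\]
The update of $\rho$ gives $I^ky^k\ge I^k\rho^k=4L(\rho^{k+1}-\rho^k)$, so $\frac12\sum_kI^ky^k\ge2L(\rho^{K+1}-2A_i)$. Together with \eqref{eq:lambda}, this yields
\begin{equation}\label{eq:pathwise}
\sum_k\xi^k+2L\rho^{K+1}\le F(c)+30A_iL^2.
\end{equation}

\paragraph{Step 3: passing to conditional expectations.}
Given the past and $a^k$, the feedback $z^k$ is independent of $c^k$. Hence
\[
\E_k\xi^k=\omega^k(c)\,\E_k[z^k\mid a^k=a],\qquad \E_k(\xi^k)^2=y^k\,\omega^k(c)\,\E_k[(z^k)^2\mid a^k=a].
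\]
For each $(c,a)$ and each of the deterministic values $\Lambda=4A_i(1+\frac1{4L})^j$ with $0\le j\le K$, apply Lemma~\ref{lem:mart} to $X_k=-\xi^k\,\ind\{y^k\le\Lambda\}/\Lambda$. All the resulting inequalities hold outside an event of probability $A^2(K+1)e^{-L}$.
One of these values is $\Lambda=2\rho^{K+1}$, and by \eqref{eq:invariant} it satisfies $y^k\le\Lambda$ for all $k$. The inequality for this value, combined with \eqref{eq:pathwise}, gives
\begin{equation}\label{eq:perpair}
\sum_k\omega^k(c)\,\E_k\big[z^k-(z^k)^2\mid a^k=a\big]\le\sum_k\xi^k+2L\rho^{K+1}\le F(c)+30A_iL^2.
\end{equation}

Given the past, $Y^k$ and $\widetilde Y^k$ are independent and identically distributed. So $z^k$ is symmetric, and $\E_kz^k=0$. Apply Lemma~\ref{lem:mart} to $X_k=z^k+(z^k)^2$, which satisfies $|X_k|\le\frac54|z^k|$. Outside an event of probability $e^{-L}$,
\[
\sum_cF(c)\le3\sum_k\E_k(z^k)^2+L.
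\]
Take $a=\varphi(c)$ in \eqref{eq:perpair} and sum over $c$. Since $|\cC_i|A_i\le A^\nu$, every $\varphi$ satisfies
\begin{equation}\label{eq:zregret}
\sum_k\sum_c\omega^k(c)\,\E_k\big[z^k-(z^k)^2\mid a^k=\varphi(c)\big]\le3\sum_k\E_k(z^k)^2+31A^\nu L^2.
\end{equation}
The excluded events have total probability at most $(A^2(K+2)+1)e^{-L}\le4A^2Ke^{-L}$.

\paragraph{Step 4: removing the clipping.}
Let $w^k=\eta(Y^k-\widetilde Y^k)$. Then $|z^k|\le|w^k|$ and $|z^k-w^k|=(|w^k|-\frac14)_+\le(w^k)^2$. It follows that $z^k-(z^k)^2\ge w^k-2(w^k)^2$. Also, for every real $x$,
\[
(w^k)^2\le2\eta^2\big((Y^k-x)^2+(\widetilde Y^k-x)^2\big).
\]
Let $M_x(\mu)$ be the mean of $(Y-x)^2$ in a fresh call at $\ba\sim\mu$. This quantity is linear in $\mu$. Hence the left side of \eqref{eq:zregret} is at least
\[
K\eta\big(\overline u(\mu^\varphi)-\overline u(\pi)\big)-4K\eta^2\big(M_x(\mu^\varphi)+M_x(\pi)\big).
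\]
By the choice of $K$, the right side is at most $12K\eta^2M_x(\pi)+31K\eta\eps_0$.
For any realized strategies, these two comparisons hold for all $x$ at once, so we may take $x=\overline u(\pi)$. With $\Delta:=\overline u(\mu^\varphi)-\overline u(\pi)$, we get
\[
\Delta\le4\eta\big(\Var_{\mu^\varphi}(Y)+\Delta^2\big)+16\eta\Var_\pi(Y)+31\eps_0.
\]
If $\Delta\le0$, there is nothing to prove. Otherwise $0<\Delta\le D$, so $4\eta\Delta^2\le\Delta/2$. Lemma~\ref{lem:call} then gives
\[
\Delta\le8\eta\Var_{\mu^\varphi}(Y)+32\eta\Var_\pi(Y)+62\eps_0\le8\eta\Sigma(\mu^\varphi)+32\eta\Sigma(\pi)+302\eps_0,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:value}}\label{app:value}

Condition on $\pi$. The copies of $Z$ are then independent, with mean $\E Z=\overline u(\pi)+34\eta\Var_\pi(U)$. By Lemma~\ref{lem:call},
\begin{equation}\label{eq:EZ}
\big|\E Z-\overline u(\pi)-34\eta\Sigma(\pi)\big|\le136\eps_0.
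\end{equation}
Since $U\in[0,D]$, we have $\E(U-\widetilde U)^4\le2D^2\Var_\pi(U)$. Therefore
\[
\Var(Z)\le2\Var_\pi(Y)+(34\eta D)^2\Var_\pi(U)\le3\Sigma(\pi)+16\Gamma.
\]
By Chebyshev's inequality, each group mean is within $2\sqrt{\Var(Z)/n}$ of $\E Z$ with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median with probability at least $1-e^{-(8L+1)/8}\ge1-e^{-L}$. On this event,
\[
|\widetilde v-\E Z|\le2\sqrt{\eta\eps_0\Var(Z)}\le\frac\eta4\Var(Z)+4\eps_0\le\eta\Sigma(\pi)+8\eps_0.
\]
Together with \eqref{eq:EZ}, this proves the lemma. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The instance extends the two-state chain in the lower bound of \citet{jiao2024} by hiding one good action at every step and every ordinary state. The testing argument is the standard one for bandits \citep{auer2002}.

\subsection{Construction of the hard problem instances}

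\paragraph{The games.}
Assume without loss of generality that $A_1=A$. The other agents receive no reward and do not affect the transitions. Call the states in $\cS_0=[S-1]$ ordinary, and let $\upsilon$ be the uniform distribution on $\cS_0$. Agent~$1$ receives reward $1$ in state $S$ and reward $0$ elsewhere. Set
\[
q=\frac1{4D},\qquad \Delta=\frac{216\,\eps}{(1-R)DH},\qquad p=q+\Delta.
\]
The assumption on $\eps$ gives $\Delta\le q$, so $p\le1/(2D)$. Let $\Theta=[A]^{[H]\times\cS_0}$. For $\theta\in\Theta$, define
\[
Q_{h,s,\ba}=\begin{cases}
pe_S+(1-p)\upsilon,&s\in\cS_0,\ a_1=\theta_{h,s},\\
qe_S+(1-q)\upsilon,&s\in\cS_0,\ a_1\ne\theta_{h,s},\\
e_S,&s=S.
\end{cases}
\]
The nominal kernel of $\mathcal{MG}_\theta$ is $P^0=Q$ for contamination sets, and $P^0=(1-R)Q+Re_S$ for TV balls.

In both models, the kernel $\widetilde P:=(1-R)Q+R\upsilon$ belongs to the uncertainty set. Each of its rows gives state $S$ the least probability that the set allows. So $\widetilde P$ is a worst-case kernel for every vector that is constant on $\cS_0$ and at least as large at $S$.

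\paragraph{The value of the good actions.}
Let $V_h^\theta$ be the robust value of agent $1$ when it plays $\theta_{h,s}$ at every ordinary state. By backward induction, $V_h^\theta$ is constant on $\cS_0$ and equals the value under $\widetilde P$. Moreover, the difference $\zeta_h:=V^\theta_h(S)-V^\theta_h(1)$ satisfies
\[
\zeta_h=1+\alpha\zeta_{h+1},\qquad\zeta_{H+1}=0,\qquad\text{where }\alpha:=(1-R)(1-p).
\]
Since $1-\alpha\le R+p\le3/(2D)$, we have $\alpha^j\ge1/2$ for integers $0\le j<D/3$. Let $H_0=\lfloor H/2\rfloor\ge H/3$. For $h\le H_0$ we have $H-h\ge\lceil D/3\rceil$, and therefore
\begin{equation}\label{eq:zeta}
\zeta_{h+1}=\sum_{j=0}^{H-h-1}\alpha^j\ge\frac D6.
\end{equation}

\subsection{Establishing the minimax lower bound}

\paragraph{Step 1: reducing to the estimation of $\theta$.}
Let $M=H_0(S-1)\ge HS/6$, and define
\[
\mathsf{err}:=\frac1M\sum_{h\le H_0}\sum_{s\in\cS_0}\big(1-\widehat\pi_{1,h}(\theta_{h,s}|s)\big)\in[0,1].
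\]
Run $\widehat\pi$ under $\widetilde P$ from $s_1\sim\upsilon$. The law of $s_h$ has the form $x_he_S+(1-x_h)\upsilon$, where $x_1=0$ and $x_{h+1}\le(1-R)x_h+p$. Hence $x_h\le pD\le1/2$.
An action other than $\theta_{h,s}$ lowers $\widetilde P_{h,s,\ba}V^\theta_{h+1}$ by $(1-R)\Delta\zeta_{h+1}$. Telescoping along the trajectory gives
\[
\upsilon V_1^\theta-\upsilon V_{1,1}^{\widehat\pi,\widetilde P}
=\sum_{h=1}^H(1-x_h)(1-R)\Delta\,\zeta_{h+1}\cdot\frac1{S-1}\sum_{s\in\cS_0}\big(1-\widehat\pi_{1,h}(\theta_{h,s}|s)\big).
\]
The robust value of $\widehat\pi$ is at most its value under $\widetilde P$. Using \eqref{eq:zeta}, we conclude that
\begin{equation}\label{eq:gaperr}
\gap_{\mathsf{CCE}}(\widehat\pi)\ge\frac{(1-R)\Delta DH}{36}\,\mathsf{err}=6\eps\cdot\mathsf{err}.
\end{equation}

\paragraph{Step 2: bounding the information about one coordinate.}
The Kullback--Leibler (KL) divergence from a row of $Q$ with parameter $q$ to a row with parameter $p$ is at most $\Delta^2/(p(1-p))\le8D\Delta^2$. For TV balls, joint convexity of the KL divergence multiplies this bound by $1-R$. In both models, the divergence between the two nominal rows is thus at most
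\[
\mathsf k:=8D\Delta^2(1-R)^{2-\kappa}=\frac{8\cdot216^2\,\eps^2}{(1-R)^\kappa DH^2}.
\]
Put $n_0=A/(128\,\mathsf k)$.

Fix $j=(h,s)\in[H_0]\times\cS_0$ and all coordinates of $\theta$ other than $\theta_j$. Let $N_j$ be the number of queries at $(h,s)$. Let $\E_a$ refer to the game with $\theta_j=a$, and let $\E_0$ refer to the game in which all actions at $(h,s)$ have parameter $q$.
Stop the learner if it is about to make a query that would bring $N_j$ above $n_0$. Let $N_{j,a}$ count the queries at $(h,s)$ with $a_1=a$ in the stopped run, so that $\sum_aN_{j,a}\le n_0$.

The variables $F_a:=\widehat\pi_{1,h}(a|s)\,\ind\{N_j\le n_0\}$ are functions of the stopped run and the internal randomness of the learner. They lie in $[0,1]$ and sum to at most $1$. The chain rule for the KL divergence and Pinsker's inequality give
\[
\E_aF_a\le\E_0F_a+\sqrt{\mathsf k\,\E_0N_{j,a}/2}.
\]
Averaging over $a$ and using concavity of the square root, we obtain
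\begin{equation}\label{eq:test}
\frac1A\sum_{a=1}^A\E_aF_a\le\frac1A+\sqrt{\frac{\mathsf kn_0}{2A}}\le\frac12+\frac1{16}.
\end{equation}

\paragraph{Step 3: combining the above results.}
For a small enough universal constant $c$, the budget in the theorem is at most $Mn_0/16$. Then at most $M/16$ coordinates $j$ have $N_j>n_0$. Draw $\theta$ uniformly from $\Theta$. By \eqref{eq:test},
\[
\E[\mathsf{err}]\ge1-\left(\frac12+\frac1{16}\right)-\frac1{16}=\frac38.
\]
Since $\mathsf{err}\le1$, it follows that $\PP(\mathsf{err}>1/6)\ge(\frac38-\frac16)/\frac56=\frac14$. By \eqref{eq:gaperr}, some $\theta$ satisfies $\PP_\theta(\gap_{\mathsf{CCE}}(\widehat\pi)>\eps)\ge1/4$. \qed

\subsection{The range of accuracy}\label{app:range}

We show that a $2(1-R)H$-robust CE can be found without samples. If $R\le1/2$, any policy will do, because every gap is at most $H$.
If $R>1/2$, let $\pi_h(\cdot|s)$ be an exact CE of the one-shot game with payoffs $r_{i,h}(s,\cdot)$.
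By Lemma~\ref{lem:sigma}(b) and induction, $\max V^\pi_{i,h}-\min V^\pi_{i,h}\le d_{i,h}$. By the same lemma, $\sigma_i(\cdot,V^\pi_{i,h+1})$ varies by at most $(1-R_i)d_{i,h+1}\le2(1-R)$ over $\Delta(\cS)$.
Hence $\cT^{\phi\diamond\pi}_{i,h}V^\pi_{i,h+1}\le V^\pi_{i,h}+2(1-R)$ for every strategy modification $\phi$. Backward induction gives $\gap_{\mathsf{CE}}(\pi)\le2(1-R)H$.

\end{document}
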